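# The Worst-Case Exchange Rate between Accuracy and Speed in Fixed-Temperature Parallel Annealing on Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parallel simulated annealing saves synchronization by deciding moves from inaccurate values of the change in cost. We determine, up to constant factors, how much solution quality this can lose. We treat the single-site Metropolis algorithm at a fixed temperature $T$, for costs built from bounded finite-range terms in $N$ binary variables on a lattice of dimension $d\ge2$. Let $b=\ln(1/\delta)$ if errors are at most $\delta$, or $b=\ln(N/\sigma)$ if reads are at most $\sigma$ steps out of date. For large $b$ and $N\ge b^{3d}$, the worst-case long-run excess of the mean cost over the optimum is
$$\Theta\big(N\min\{1,\;T+(Tb)^{-1/(d-1)}\}\big),$$
which is $\Theta(Nb^{-1/d})$ at the best temperature. The worst case is over costs of a sufficiently large constant range and over adversarial errors or delays. The upper bound holds in finite time and assumes neither detailed balance nor rapid mixing. The lower bound comes from a cost function in which the errors wind a spring through a train of gears.

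**Keywords:** Parallel simulated annealing; stale reads; Metropolis algorithm; nonreversible perturbation.

Simulated annealing runs faster on a parallel machine if each processor may evaluate its move without waiting to learn what the others have just done. The price is an error in the change in cost, $\Delta E$. Durand and White [8] asked how this error affects the solutions found. They gave a bound under which errors of size $\delta$ cost $O(\delta)$ in free energy per variable. They also called for a finite-time theory, and for one that counts only the decisions that actually go wrong.

Their proof assumes that the perturbed algorithm satisfies detailed balance, which in general it does not. Later results avoid this assumption when the serial algorithm mixes rapidly. That excludes the low temperatures at which annealing does its work on hard problems.

In this paper we find the worst-case price of error at every fixed temperature, for bounded finite-range costs on a lattice of dimension $d\ge 2$. Suppose that the mean cost must come within $\eta N$ of the optimum, where $\eta$ is small and $N$ is large, and that the best temperature is used. Then:

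- $\Theta(\eta^{-d})$ bits of accuracy in $\Delta E$ are necessary and sufficient. A bound linear in $\delta$ would predict $O(\log(1/\eta))$ bits.
- The largest number of moves that can safely be in progress at once is $N\exp(-\Theta(\eta^{-d}))$, a constant fraction of the number of variables.

Sufficiency holds for every source of error. Necessity uses specially built costs of large constant range, with errors or delays chosen by an adversary who sees the computation.

Section 1 describes the serial algorithm and the class of costs. Section 2 introduces the two error models and reviews earlier work. Section 3 proves the upper bound, constructs the matching examples and discusses what remains open.

## 1 Serial Annealing of Local Costs

A state $x$ assigns a bit to each of $N$ sites, and $x^v$ is $x$ with site $v$ flipped. Fix a constant $r$. A cost $E$ is *local* if it is a sum of terms with values in $[0,r]$, each term involves at most $r$ sites, and each site occurs in at most $r$ terms. Thus $0\le E\le r^2N$, and $\Delta_vE(x)=E(x^v)-E(x)$ is at most $r^2$ in absolute value.

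A local cost is a *lattice cost* if the sites form a cube in $\mathbb Z^d$, $d\ge2$, and the sites of each term lie within distance $r$ of one another. Spin glasses and weighted maximum cut on grids are examples. Below, $c$, $C$ and $b_0$ are positive constants that depend only on $d$ and $r$ and may change from line to line.

A step of the Metropolis algorithm picks a site $v$ uniformly. With probability $1/2$ it does nothing. Otherwise it flips $v$ with probability $a(\Delta_vE(x))$, where
$$a(\Delta)=\min\{1,e^{-\Delta/T}\}.$$
The idle steps remove periodicity and do not affect equilibrium, which is the Boltzmann distribution $\pi(x)=e^{-E(x)/T}/Z$.

We measure the distance of a distribution $\nu$ from equilibrium by its *excess free energy*
$$F(\nu)=T\,\mathrm{KL}(\nu\|\pi)=\langle E\rangle_\nu-TH(\nu)+T\ln Z,$$
where $H$ is entropy. We have $0\le F\le(r^2+T)N$. Since $H\le N\ln2$ and $T\ln Z\ge-E_{\min}$,
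$$\langle E\rangle_\nu-E_{\min}\le TN\ln2+F(\nu).\tag{1}$$

The upper bound uses only the following geometric property.

**(P)** For each integer $L\ge1$, the sites can be divided into blocks of at most $L^d$ sites so that at most $CN/L$ terms meet more than one block. Each block can be ordered so that at most $CL^{d-1}$ terms meet both a given prefix and the rest of that block.

Lattice costs satisfy (P), with cubes of side $L$ in lexicographic order. Local costs with a planar interaction graph satisfy it with $d=2$. This follows by recursive use of the separator theorem [17]: an $n$-vertex planar graph falls into parts of at most $2n/3$ vertices after $O(\sqrt n)$ vertices are removed.

## 2 Parallel Annealing with Inaccurate Moves

Let $X_t$ be the state after $t$ steps and $\nu_t$ its distribution. An inaccurate algorithm uses $a(\Delta')$ in place of $a(\Delta_vE(X_t))$. The *perceived change* $\Delta'$ may depend on $v$, on the past and on extra randomness, but not on the coin that decides the move or on future choices. We consider two sources of inaccuracy, both taken from [8].

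Under *bounded error* $\delta$, we require $|\Delta'-\Delta_vE(X_t)|\le\delta$ and set $b=\ln(1/\delta)$. The error is *memoryless* if it is a function of $X_t$ and $v$.

Under *staleness* $\sigma\ge1$, a scheduler picks a delay $0\le\tau\le\min\{\sigma,t\}$, and $\Delta'=\Delta_vE(X_{t-\tau})$. The flip is applied to the current state. Here we set $b=\ln(N/\sigma)$. When $p$ processors take turns on a shared state, $\sigma=p-1$. With replicated states, $\sigma$ is the total number of steps between updates.

Early analyses depend on the form of the error. Grover [10] considers errors in $E$ itself, which leave a Boltzmann distribution in place. Gelfand and Mitter [9] consider Gaussian noise that vanishes during cooling. Hong and McMillin [14] control the error adaptively from measurements. Durand and White [8] allow arbitrary bounded errors in $\Delta E$. Assuming detailed balance for the perturbed chain, they bound its equilibrium within a factor $e^{\pm2N\delta/T}$ of $\pi$, where $N$ enters as the diameter of the state space.

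Bounds that dispense with detailed balance usually rely on mixing. General perturbation bounds grow with the mixing time [19]. Asynchronous Gibbs sampling has been analyzed under Dobrushin's condition [5, 6]. On lattices, stability is known under rapid or spatial mixing [4, 16] and in the uniqueness regime of ferromagnets [3]. These results do not control a general low-temperature cost uniformly in $N$.

Our upper bound belongs to a different line of work. Holley [13] used the decrease of free energy to study lattice dynamics at all temperatures; see [18, 20] for recent developments. We make that method quantitative in the presence of errors, using the cutwidth argument of Berger, Kenyon, Mossel and Peres [2]. Inverse powers of a logarithm also appear in the predictions of Huse and Fisher [15] for error-free annealing with limited time. In our lower bounds the loss persists for unlimited time.

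The lower bounds draw on two older ideas. One is Bennett's Brownian machinery [1], which an arbitrarily weak force can drive. The other is Nesterov's chain of doubling constraints [11], which creates an exponentially long valley.

## 3 The Price of Error

Throughout this section,
$$\psi(T)=\min\{1,(Tb)^{-1/(d-1)}\}.$$
We first show that errors cost at most $C\psi(T)$ per site. We then build a cost on which bounded errors attain this loss, and show that stale reads can imitate those errors.

### 3.1 Counting Wrong Decisions

Define the *wrong-decision rate*
$$\varepsilon=\sup_t\ \mathbb E\,\big|a(\Delta')-a(\Delta_vE(X_t))\big|.$$
If the accurate and inaccurate rules share their random numbers, they disagree at a given step with probability at most $\varepsilon$.

The function $a$ is $(1/T)$-Lipschitz, so bounded error gives $\varepsilon\le\delta/T$. A stale read matters only if $v$ shares a term with one of the last $\sigma$ sites chosen, so every scheduler has $\varepsilon\le r^2\sigma/N$. In both models, $\varepsilon\le e^{-b/2}$ when $b\ge b_0$ and $T\ge1/b$.

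### 3.2 An Upper Bound in Finite Time

**Theorem 1** *Let $E$ be a local cost satisfying (P), let $0<T\le1$ and $b\ge b_0$, and suppose that $\varepsilon\le e^{-b/2}$. From any initial distribution,*
$$F(\nu_t)\le CN\psi(T)\qquad\text{for all }t\ge Ne^{b/4}.$$
*The same conclusion holds under bounded error $e^{-b}$ and under staleness $Ne^{-b}$.*

**Proof:** If $Tb$ is bounded by a constant, the conclusion follows from $F\le(r^2+1)N$, whatever the errors. So assume that $Tb$ is large. By Section 3.1, it suffices to prove the first assertion. Take the blocks given by (P), with $L$ to be chosen. For a set $B$ of sites, let
$$D_B(\nu)=\mathbb E_\nu\,\mathrm{KL}\big(\nu(\cdot\mid x_{B^c})\,\|\,\pi(\cdot\mid x_{B^c})\big).$$

*From the whole system to blocks.* Let $E_B$ be the sum of the terms inside block $B$, and let $Z_B$ be its partition function. Terms are nonnegative, so $\ln Z\le\sum_B\ln Z_B$. Also $H(\nu)\ge\sum_BH(x_B\mid x_{B^c})$. Hence
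$$F(\nu)\le\sum_B\big[\langle E_B\rangle_\nu-TH(x_B\mid x_{B^c})+T\ln Z_B\big]+CN/L.$$
Each bracket exceeds $TD_B(\nu)$ by at most $r$ times the number of terms crossing the boundary of $B$. Therefore
$$F(\nu)\le T\sum_BD_B(\nu)+CN/L.\tag{2}$$

*From blocks to sites.* Let $\nu'$ and $\mu$ be distributions on a finite set, with $\mu$ positive, and let $g=\sqrt{\nu'/\mu}$. Then
$$\mathrm{Var}_\mu\,g\le\mathrm{KL}(\nu'\|\mu)\le\big(2+\ln(1/\mu_{\min})\big)\mathrm{Var}_\mu\,g.\tag{3}$$
The left inequality follows from Jensen's inequality, and the right one from [7, Theorem A.1]. Fix $x_{B^c}$ and take $\nu'$ and $\mu$ to be the conditional laws of $\nu$ and $\pi$ on $B$. Then $\ln(1/\mu_{\min})\le CL^d/T$.

Join configurations $x,y$ of $B$ by correcting sites in the order given by (P). A configuration $z$ on this path takes a prefix from $y$ and the rest from $x$. Let $\bar z$ make the opposite choice. Then
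$$\mu(x)\mu(y)\le e^{CL^{d-1}/T}\mu(z)\mu(\bar z).$$
Given a directed edge of the path and either endpoint $z$, the configuration $\bar z$ determines $(x,y)$. The pairs using the edge $\{z,z^v\}$ thus have total weight at most $2e^{CL^{d-1}/T}\min\{\mu(z),\mu(z^v)\}$. By Cauchy–Schwarz along the paths,
$$\mathrm{Var}_\mu\,g\le L^de^{CL^{d-1}/T}\sum_{v\in B}\sum_{\{z,z^v\}}\min\{\mu(z),\mu(z^v)\}\,\big(g(z)-g(z^v)\big)^2.$$
The inner sum is at most twice the mean variance of $g$ conditional on all sites but $v$. Apply the right side of (3) to the block and the left side to each site, and average over $x_{B^c}$. This gives
$$D_B(\nu)\le K\sum_{v\in B}D_v(\nu),\qquad K=e^{C_1L^{d-1}/T},\tag{4}$$
for a constant $C_1$.

*One step.* Condition on the chosen site $v$, which is independent of $X_t$. On each pair $\{x,x^v\}$, the accurate step resamples $v$ from $\pi(\cdot\mid x_{-v})$ with probability $(1+e^{-|\Delta_vE|/T})/2\ge1/2$, and otherwise does nothing. By the chain rule and convexity, it lowers $F$ by at least $TD_v(\nu_t)/2$.

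The actual outcome differs from the accurate one only at $v$, with some probability $\varepsilon_v$ whose average over $v$ is at most $\varepsilon$. This changes the mean cost by at most $r^2\varepsilon_v$. It changes the entropy by at most the binary entropy of $\varepsilon_v$, which is at most $2\sqrt{\varepsilon_v}$. Average over $v$, using the convexity of $F$, and then apply (2) and (4):
$$F(\nu_{t+1})\le F(\nu_t)-\frac{F(\nu_t)-CN/L}{2KN}+C\sqrt\varepsilon.$$
Iterating,
$$F(\nu_t)/N\le C\big(1/L+K\sqrt\varepsilon+e^{-t/(2KN)}\big).$$
Choose $L=\lfloor(Tb/8C_1)^{1/(d-1)}\rfloor$, so that $K\le e^{b/8}$. The last two terms are then at most $Ce^{-b/8}$, and the first is at most $C\psi(T)$. □

### 3.3 A Cost Function That Accumulates Error

We now construct a *clockwork*. A gear train multiplies a tiny force on its first wheel by $2^k$, and its last wheel winds a spring. Each moving part is stored redundantly on the lattice, so that slipping a gear costs far more than turning it.

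The construction has integer parameters $k\ge12$ and $\ell\ge1$, and an even integer $q\ge 12$. Until $q$ is fixed in Lemma 3, **the constants hidden in $O(\cdot)$ depend only on $d$, and not on $q$.**

*Rotors.* There are $2k$ rotors with angles $\theta_0,\dots,\theta_{2k-1}\in\mathbb Z_q$, and a fixed angle $\theta_{2k}=0$. Link $j$ has *twist*
$$w_j=\theta_j-g_j\theta_{j+1}\pmod q,\qquad -q/2<w_j\le q/2.$$
For $j<k$ the link is a *gear*, with $g_j=2$. For $j\ge k$ it is a *spring link*, with $g_j=1$. Twists and angles determine each other. The cost of a link is
$$u_j(w)=3(|w|-1)_+\quad(j<k),\qquad u_j(w)=3(|w|-1)_++|w|\quad(j\ge k).$$

*Bits.* Encode an angle in $q/2$ bits. Put $\chi(\theta)=1^\theta0^{q/2-\theta}$ for $0\le\theta\le q/2$, and let $\chi(\theta+q/2)$ be its complement. Hamming distance between codewords equals cyclic distance between angles. For arbitrary strings $y,y'$ of $q/2$ bits, define
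$$U_j(y,y')=\min_{\theta,\theta'}\big\{u_j(\theta-g_j\theta')+6|y-\chi(\theta)|+6|y'-\chi(\theta')|\big\}+13\rho(y).$$
Here $|\cdot|$ is Hamming distance and $\rho(y)$ is the distance from $y$ to the code. The link cost is 6-Lipschitz in each angle, so $U_j$ agrees with it on codewords. The function $U_j$ is integer-valued, and one bit changes it by at most 19.

Let $U(y)=\sum_jU_j(y_j,y_{j+1})$, with $y_{2k}=0$. Decode each $y_j$ to a nearest codeword by a fixed rule. This assigns angles and twists to every $y$. Moving $y_j$ one bit toward that codeword lowers $U$ by at least $13-12=1$. Hence
$$U(y)\ge\sum_j\big[u_j(w_j)+\rho(y_j)\big].\tag{5}$$

**Lemma 1** *From every $y$ there is a path of single-bit changes to $0$ along which $U\le U(y)+3$.*

**Proof:** First move each $y_j$ to its codeword, which only lowers $U$. For $s=\pm1$, define $\mathrm{Turn}(j,s)$ recursively: add $s$ to $\theta_j$ and then, if $j\ge1$, execute $\mathrm{Turn}(j-1,s)$ exactly $g_{j-1}$ times. By induction, its net effect is to add $s$ to $w_j$ and leave the other twists unchanged.

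Suppose the links below $j$ start untwisted. Just after a rotor $i\le j$ has moved, link $i-1$ (if $i\ge1$) has twist $-g_{i-1}s$ and the lower links have twist zero. Each link $i'$ with $i\le i'<j$ has twist $0$ or $-(g_{i'}-1)s$. Thus, throughout the call:

(∗) The links below $j$ cost at most 3 in total. Their gear twists are at most 2 in absolute value, and at most one of their spring links is twisted, by one unit.

For $j=0,1,\dots,2k-1$ in order, call $\mathrm{Turn}(j,\cdot)$ repeatedly to reduce $|w_j|$ to zero. The costs of links $j$ and above never increase. □

*Layers.* Let $Q_j=[j\ell,(j+1)\ell)\times[0,\ell)^{d-1}\subset\mathbb Z^d$. Replace each bit of rotor $j$ by a *layer*, which has one binary variable at every point of $Q_{j-1}\cup Q_j$. There are $n=qk$ layers and $N_0=2n\ell^d$ variables. Write $x_j(z)$ for the string held by rotor $j$ at point $z$, with $x_{2k}(z)=0$.

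A *bond* joins adjacent variables of one layer. It is *broken* if they differ, and $\mathrm{per}(x)$ counts the broken bonds. The cost of the clockwork is
$$E(x)=\mathrm{per}(x)+\frac1{100\ell}\sum_{j=0}^{2k-1}\sum_{z\in Q_j}U_j\big(x_j(z),x_{j+1}(z)\big).\tag{6}$$
Its minimum is $0$, attained at the all-zero state $o$. One variable changes the second summand by at most $1/(4\ell)$.

Each point carries at most $q$ variables. Stretching the first axis by $q$ therefore places the variables on distinct sites of a box with sides $(2k+1)q\ell,\ell,\dots,\ell$. The terms then obey the definition of a lattice cost, with $r$ depending only on $q$ and $d$.

A state is *pure* if every layer is constant. The pure state with bits $y$ costs $MU(y)$, where
$$M=\ell^{d-1}/100.$$
We need two facts about a layer.

First, its minority has at most $\ell$ times as many variables as the layer has broken bonds. To see this, join each minority point to each majority point by correcting coordinates in order. Every such path crosses a broken bond from minority to majority. A directed bond lies on at most $\ell^{d+1}$ paths, and there are at least $\ell^d$ majority points.

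Let $y(x)$ be the string of layer majorities, with ties resolved to $0$. We use its angles and twists as those of $x$. The first fact gives
$$E(x)\ge MU(y(x))+\tfrac34\,\mathrm{per}(x).\tag{7}$$

Second, order a layer lexicographically, with the long axis most significant. Every prefix is connected and is joined to the rest by at most $d\ell^{d-1}$ bonds. Also, any change within one layer alters the second summand of (6) by at most $\ell^{d-1}/2$. So, if we pass between pure states by flipping one layer in this order, the cost exceeds that of either endpoint by at most $O(M)$.

Put $\lambda=e^{M/T}$. We work at temperatures for which
$$2^{n+1}\le\lambda,\qquad 2dN_0\le e^{1/(4T)}.\tag{8}$$
Since $M\ge1/100$, each of $2^n$, $N_0$ and $1/T$ is at most $\lambda^{O(1)}$. A state is determined by its broken bonds and one value per layer, so
$$\sum_xe^{-\mathrm{per}(x)/(4T)}\le2^n\big(1+e^{-1/(4T)}\big)^{dN_0}\le\lambda.\tag{9}$$

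The next lemma says that the clockwork repairs itself in a time whose exponent does not depend on $q$.

**Lemma 2** *Under (8), accurate annealing of one clockwork reaches $o$ from any state in expected time $\lambda^{O(1)}$.*

**Proof:** Define a path $\gamma_x$ from each $x$ to $o$ in two stages. First overwrite each layer in turn by its majority, in lexicographic order. Then follow the path of Lemma 1, with its loops erased, flipping one layer at a time. The length is at most $N_0(1+2^n)\le\lambda^{O(1)}$. We claim that, for every state $z$,
$$\sum_{x:\,z\in\gamma_x}\pi(x)\le\lambda^{O(1)}\pi(z).\tag{10}$$

If $z$ occurs in the second stage, then $E(z)\le MU(y(x))+O(M)$. By (7), $E(x)\ge E(z)+\frac34\mathrm{per}(x)-O(M)$, and (9) bounds the sum over these $x$.

If $z$ occurs in the first stage, let $R$ be the set of variables overwritten so far. There are at most $N_0+1$ choices of $R$. Let $\mathrm{per}_R(x)$ count the broken bonds inside $R$. Apply the first fact to the completed layers and the second to the incomplete one. This gives
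$$E(x)\ge E(z)+\tfrac34\,\mathrm{per}_R(x)-O(M).$$
Given $z$ and $R$, the state $x$ is determined by its broken bonds inside $R$ and one value per layer. The count in (9) applies again, and (10) follows.

Erase any remaining loops from the paths. The transition matrix $P$ satisfies $\pi(z)P(z,z')=\min\{\pi(z),\pi(z')\}/(2N_0)$ on edges. If $f(o)=0$, Cauchy–Schwarz along the paths and (10) give
$$\langle f,f\rangle_\pi\le\lambda^{O(1)}\langle f,(I-P)f\rangle_\pi.$$
The matrix of the chain killed at $o$ is self-adjoint. Because of the idle steps it is also positive semidefinite, so its norm is at most $1-\lambda^{-O(1)}$. The probability of avoiding $o$ for $t$ steps from $x$ is therefore at most $\pi(x)^{-1/2}(1-\lambda^{-O(1)})^t$. Finally, $E\le(2d+1)N_0$, so $\ln(1/\pi(x))\le\lambda^{O(1)}$. □

### 3.4 Bounded Errors Wind the Spring

**Lemma 3** *There is a $q$, depending only on $d$, with the following property. Under (8), some memoryless error bounded by $Mq2^{-k}$ gives one clockwork an equilibrium mean cost of at least $Mk/4$.*

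**Proof:** Let $q=12(\Gamma+15)$, where the positive integer $\Gamma$ will be chosen at the end.

*The perceived cost.* Put
$$\kappa_j=(1+12/k)\,2^{\min\{j,k\}-k},\qquad\Phi(x)=M\sum_j\kappa_jw_j,\qquad G=E-\Phi.$$
Then $\kappa_j=g_{j-1}\kappa_{j-1}$ for $j\ge1$. The gear coefficients are each at most 1 and have sum at most 2.

Let $S(x)$ be the number of spring links with nonzero twist, and let
$$J(x)=\sum_j\big[(|w_j|-1)_++\rho(y_j(x))\big].$$
For a gear, $u_j(w)-\kappa_jw\ge2(|w|-1)_+-\kappa_j$. For a spring link, $u_j(w)-\kappa_jw\ge2(|w|-1)_+-(12/k)\mathbf 1\{w\ne0\}$. By (5) and (7),
$$G(x)\ge M\big(J(x)-2-12S(x)/k\big)+\tfrac34\,\mathrm{per}(x).\tag{11}$$
In particular, $J\le\Gamma+14$ on the set $\Omega=\{x:G(x)<\Gamma M\}$, which contains $o$.

*The errors are small on $\Omega$.* Flip one variable of a state in $\Omega$. At most one majority bit changes, say in rotor $j$. The decoded angle $\theta_j$ moves by an integer $i$ with $|i|\le2\rho(y_j)+2\le2(\Gamma+15)$. This adds $i$ to $w_j$ and, if $j\ge1$, subtracts $g_{j-1}i$ from $w_{j-1}$.

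The resulting twists are at most $5(\Gamma+15)<q/2$ in absolute value, so no reduction modulo $q$ occurs. If $j\ge1$, the two changes in $\Phi$ cancel. If $j=0$, the change is $M\kappa_0i$. Hence
$$|\Delta_v\Phi(x)|\le Mq2^{-k}\qquad(x\in\Omega).$$

*An error rule with one bit of memory.* A switch is turned on whenever the state is $o$, and turned off when the state leaves $\Omega$. While it is on, $\Delta'=\Delta_vG$. While it is off, $\Delta'=\Delta_vE$. The state and switch form a finite Markov chain. Its equilibrium weights are proportional to the expected numbers of visits during one excursion from $o$, which we now estimate.

Let $\mu=e^{-G/T}$, so that $\mu(o)=1$. The Metropolis chain for $G$ is reversible, with edge conductances $\min\{\mu(x),\mu(x')\}/(2N_0)$. Let $f(x)$ be the probability that this chain, started at $x$, is outside $\Omega$ before it is at $o$. Reversing paths shows that the expected number of visits to $x\in\Omega$ with the switch on is
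$$\mu(x)\big(1-f(x)\big).\tag{12}$$
By (11) and (9), the total conductance $\mathcal C$ of the edges leaving $\Omega$ satisfies
$$\mathcal C\le\sum_{x\notin\Omega}\mu(x)\le\lambda^{-\Gamma/3}\sum_xe^{-2G(x)/(3T)}\le\lambda^{11-\Gamma/3}.$$

We distinguish three kinds of visit.

*Switch off.* By (12), an excursion leaves $\Omega$ with probability at most $\mathcal C$. By Lemma 2, its expected time with the switch off is at most $\lambda^{O(1)-\Gamma/3}$.

*Switch on and $S<k/2$.* Here $G\ge-8M+\frac34\mathrm{per}$. By (12) and (9), the expected time is at most $\lambda^9$.

*The wound state.* Let $x^*$ be the pure codeword state with all gear twists $0$ and all spring twists $1$. Then $G(x^*)=-12M$, so $x^*\in\Omega$ and $\mu(x^*)=\lambda^{12}$.

Consider the path of Lemma 1 from $x^*$ to $o$. While link $j$ is being untwisted, links $j$ and above contribute at most $0$ to $G/M$. By (∗), the lower links contribute at most $3+4+2=9$. Erase loops and flip layers lexicographically. During each flip, $\Phi$ takes its value at one of the two pure endpoints. We obtain a path of length $\lambda^{O(1)}$ on which $G\le O(M)$. Its resistance, the sum of its inverse conductances, is at most $\lambda^{O(1)}$.

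The function $f$ minimizes the Dirichlet energy among functions equal to $0$ at $o$ and to $1$ outside $\Omega$. Comparison with the indicator of $\Omega^c$ bounds its energy by $\mathcal C$. Cauchy–Schwarz along the path gives
$$f(x^*)^2\le\lambda^{O(1)-\Gamma/3}.$$

The exponents $O(1)$ do not depend on $q$. We may therefore fix $\Gamma$, depending only on $d$, so that the expected time with the switch off is at most $1$ and $f(x^*)\le1/2$. The expected time at $x^*$ is then at least $\lambda^{12}/2\ge\lambda^9+1$. Thus $S\ge k/2$ has equilibrium probability at least $1/2$. Since $E\ge MS$, the mean cost is at least $Mk/4$.

*Removing the memory.* At each state $x$, average the two acceptance probabilities for each move, using the equilibrium law of the switch given $x$. At states of zero probability, use the accurate rule. The resulting chain is irreducible, and the old equilibrium law of the state is stationary for it. The averaged probability is accurate outside $\Omega$. Inside $\Omega$ it lies between $a(\Delta_vE)$ and $a(\Delta_vG)$, so by continuity it equals $a(\Delta_vE+e)$ for some $|e|\le Mq2^{-k}$. □

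From now on $q$ is fixed, and $r$ is a constant large enough to accommodate the clockwork.

**Theorem 2** *Let $\delta=e^{-b}$, where $b\ge b_0$. Let the cube have $N\ge b^{3d}$ sites, and let $0<T_0\le c/\ln b$. There is a lattice cost such that, at each $T\le T_0$, some memoryless error bounded by $\delta$ has an equilibrium $\nu$ with*
$$\langle E\rangle_\nu-\langle E\rangle_\pi\ge cN\psi(T_0)\qquad\text{and}\qquad F(\nu)\ge cN\psi(T_0).$$

**Proof:** Take $k=\lceil2b\rceil$, and let $\ell$ be the least positive integer with $M\ge qkT_0$. Then $\ell\le C/\psi(T_0)$, $M\le Cb$ and $N_0\le Cb^{d+1}$. Hence (8) holds for all $T\le T_0$, and $Mq2^{-k}\le\delta$.

For one clockwork, $Z\ge1$, so (7) and (9) give $\langle e^{E/(2T)}\rangle_\pi\le\lambda$. By the variational inequality for relative entropy, every distribution $\nu'$ satisfies
$$\langle E\rangle_{\nu'}\le2F(\nu')+2M.$$
In particular $\langle E\rangle_\pi\le2M$. The equilibrium of Lemma 3 therefore has excess mean cost at least $Mk/4-2M$ and excess free energy at least $Mk/8-M$.

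The box of a clockwork has sides at most $Cb^2$. Fill one third of the cube with at least $cN/(k\ell^d)$ disjoint copies, and give the remaining sites no terms. Let the error in each copy depend only on that copy. Each copy then evolves as in Lemma 3 with additional idle steps, so it has the same equilibrium marginal.

Mean costs add, and $F$ is superadditive because $\pi$ is a product over copies. Both totals are at least $cNM/\ell^d\ge cN\psi(T_0)$. □

The bound of [8] would give $F(\nu)\le2N\delta$. Theorem 2 shows that it fails without the assumption of detailed balance, and that no bound of the form $CN\delta^c$ holds uniformly in the temperature.

### 3.5 Stale Reads Wind the Spring

A scheduler cannot invent errors, because it can only show states that really occurred. However, a neighbor of the chosen site occasionally flips and then flips back. These fluctuations supply enough stale states to reproduce the distribution of an erroneous chain at every time. The idea of matching one-time distributions is familiar from Gyöngy's work on diffusions [12].

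**Theorem 3** *Let $\sigma\ge1$, $b=\ln(N/\sigma)\ge b_0$ and $0<T_0\le c/\ln b$. There is a lattice cost such that, at each $T\le T_0$, some scheduler with staleness $\sigma$ gives*
$$\liminf_{t\to\infty}\ \langle E\rangle_{\nu_t}-E_{\min}\ge cN\psi(T_0)$$
*from a uniformly random initial state.*

**Proof:** Let $A=24d+20$ and $\delta=e^{-Ab}$. Fill one third of the cube with the clockworks of Theorem 2, built with $Ab$ and $2T_0$ in place of $b$ and $T_0$. They fit because $N\ge e^b$. They still have $\ell\le C/\psi(T_0)$ and $N_0\le Cb^{d+1}$.

Fill another third with disjoint *traps* on three consecutive sites. A trap costs $0$ in states $000,100,010$, costs $1$ in state $111$, and costs $2$ otherwise. The minimum total cost is $0$. There are two cases.

The *first case* is $T\ge1/(2b)$. We treat each clockwork separately, and $x$ denotes its state.

Put $\zeta=100\ell\delta$ and apply Lemma 3 at temperature $T/(1-\zeta)\le2T_0$. Call the resulting chain the *target*. For a move with true change $\Delta$, write $a=a(\Delta)$. The target accepts the move with probability
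$$a'=a\big((1-\zeta)(\Delta+e)\big),\qquad|e|\le\delta.$$
Thus $|a'-a|\le e^{-Ab/2}$. Every accurate or stale acceptance probability is at least
$$\alpha=e^{-(2d+1)/T}\ge e^{-(4d+2)b}.$$

By (6), $\Delta$ is a multiple of $1/(100\ell)$. It is within $1/4$ of the number of unbroken bonds at $v$ minus the number of broken ones, and $v$ has at least one bond. There are three possibilities.

- If $\Delta<0$, then $a'=a=1$.
- If $\Delta=0$, then $a'\le a$. Some bond $vh$ is broken, and flipping $h$ raises $\Delta$ by $2$.
- If $\Delta>0$, then $a'\ge a$ by the choice of $\zeta$. Some bond $vh$ is unbroken, and flipping $h$ lowers $\Delta$ by $2$.

In the last two possibilities, fix such an $h=h(x,v)$. Reading $x^h$ gives an acceptance probability $\tilde a$ that differs from $a$ in the required direction, with
$$|\tilde a-a|\ge\alpha/(100\ell).$$

Let $m_t$ be the law of a clockwork that starts uniformly, makes accurate moves for the first $\sigma+1$ steps, and then follows the target. Time here counts steps of the whole system. We claim that, pointwise,
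$$m_{t+1}\le(1+N_0/N)\,m_t.\tag{13}$$
In one step, a state loses at most a fraction $N_0/(2N)$ of its mass. It gains at most $N_0/(2N)$ times the largest mass. Since $N_0\sigma/N$ is tiny, the largest and smallest masses stay within a factor $2$ for $t\le\sigma+1$. This proves (13) for those times. For later times, multiply (13) by the fixed transition matrix of the target. It follows that $m_t\le2m_{t-\sigma-1}$.

We now construct the scheduler so that the clockwork has law $m_t$ at every time. It uses no delay in the first $\sigma+1$ steps. Suppose the laws agree through time $t\ge\sigma+1$. For a pair $(x,v)$ with $\Delta\ge0$, let $\mathcal O$ be the following event:

- the clockwork was in state $x$ at time $t-\sigma-1$;
- exactly two of the next $\sigma+1$ steps chose one of its sites, and both flipped $h(x,v)$.

On $\mathcal O$, the present state is $x$, and $x^h$ occurred at most $\sigma$ steps ago. Moreover,
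$$\Pr(\mathcal O)\ge m_{t-\sigma-1}(x)\binom{\sigma+1}2\Big(\frac\alpha{2N}\Big)^2\Big(1-\frac{N_0}N\Big)^{\sigma+1}\ge\frac{\alpha^2e^{-2b}}{32}\,m_t(x).$$
When $\mathcal O$ holds and $v$ is chosen, the scheduler shows $x^h$ with probability
$$\frac{|a'-a|\,m_t(x)}{|\tilde a-a|\,\Pr(\mathcal O)}\le3200\,\ell\,\alpha^{-3}e^{2b-Ab/2}\le1.$$
In all other situations it uses no delay.

Conditional on the present state $x$ and the choice of $v$, the acceptance probability is now exactly $a'$. The laws therefore agree at time $t+1$. Since $m_t$ converges to the target's equilibrium, each clockwork has limiting mean cost at least $Mk/4$. Summing over copies gives $cN\psi(T_0)$.

The *second case* is $T<1/(2b)$. Give every read the delay $\min\{\sigma,t\}$, and divide time into epochs of $N$ steps. Call a trap *settled* if its last $\sigma+1$ states were all $111$. A settled trap is disturbed during an epoch with probability at most $2e^{-1/T}\le2e^{-2b}$.

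We claim that, whatever its history, a trap is settled at the end of an epoch with probability at least $ce^{-b}$. If it starts in $111$, it suffices that none of its sites be chosen. Otherwise, at most three flips, none uphill, take it to $000$. Follow these by
$$000\to100\to110\to111.$$
Require the flip to $110$ to occur within $\sigma$ steps after the flip to $100$. It then reads $000$ and perceives no increase in cost.

Divide the epoch into twelve nearly equal parts. Require the other flips, at most five, to occur one each in parts $2,4,\dots$, and require that the trap be chosen at no other time. Those flips read the correct state and are not uphill. The whole event has probability at least $c\sigma/N=ce^{-b}$, as claimed.

The probability $p_i$ of being settled after epoch $i$ thus satisfies
$$p_{i+1}\ge(1-2e^{-2b})\,p_i+ce^{-b}(1-p_i).$$
For large $b$, each trap is therefore in state $111$ with probability at least $1/2$ at all late times. The mean cost is at least $cN$. □

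### 3.6 The Exchange Rate

In either error model, let $\mathcal L(T)$ be the supremum of
$$\limsup_{t\to\infty}\ \big(\langle E\rangle_{\nu_t}-E_{\min}\big)/N$$
over all lattice costs and all permitted errors or schedulers, with a uniformly random initial state.

**Corollary 1** *Let $d\ge2$, let $r$ be a sufficiently large constant, and let $b\ge b_0$ and $N\ge b^{3d}$. In both error models, for every $T>0$,*
$$c\min\{1,T+\psi(T)\}\le\mathcal L(T)\le C\min\{1,T+\psi(T)\}.$$
*Consequently $\inf_T\mathcal L(T)=\Theta(b^{-1/d})$. There is a single lattice cost on which, at every temperature, some permitted error or scheduler causes a loss of at least $cb^{-1/d}$ per site.*

**Proof:** The upper bound follows from Theorem 1, inequality (1) and $E\le r^2N$.

The quantities $T$ and $\psi(T)$ are equal at $T_*=b^{-1/d}$. For $T\le T_*$, apply Theorem 2 or 3 with $T_0=T$. For $T\ge T_*$, use the cost $\gamma\sum_vx_v$ with $\gamma=\min\{1,T\}$. Whenever $T\ge\gamma$, accurate annealing of this cost loses at least $\gamma/(1+e)$ per site.

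For the last assertion, take the cost of Theorem 2 or 3 with $T_0=T_*$, and add the term $T_*x_v$ at each site in the unused third of the cube. □

Solving $b^{-1/d}\asymp\eta$ gives the precision and the number of simultaneous moves stated in the introduction. In particular, for $1\le\sigma\le N^{0.99}$, the loss per site at the best temperature is $\Theta((\ln N)^{-1/d})$. In the worst case, two processors do the same order of harm as $N^{0.99}$ processors.

### 3.7 Discussion

Errors in $E$ and errors in $\Delta E$ have very different prices. Suppose that every perceived change is the exact difference of one approximate cost and is accurate to $\delta$. That cost is then within $N\delta$ of $E$, up to an additive constant, and its equilibrium has $F\le2N\delta$. Requiring this consistency reduces the precision needed from $\Theta(\eta^{-d})$ bits to $O(\log(1/\eta))$ bits.

The results have three limitations. First, the lower bounds describe long runs at a fixed temperature. They cover a cooling schedule under bounded error that reaches equilibrium at its last temperature. Theorem 1 covers any schedule that ends with $e^{b/4}$ sweeps at one temperature. We have not proved that a schedule which stays out of equilibrium cannot do better than $b^{-1/d}$.

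Second, the sharp exponent uses an adversary. If every read has delay exactly $\sigma$, the traps in Theorem 3 still apply for $T<1/(2b)$. At higher temperatures, isolated terms $x_v/(2b)$ have acceptance probabilities in $[1/e,1]$ whatever is read, so they lose $c/b$ per site. For this plain algorithm, the worst-case loss at the best temperature thus lies between $c/b$ and $Cb^{-1/d}$. Its exponent remains open, as does the exponent for ordinary rounding errors.

Third, the clockwork needs a large constant range, so the lower bounds do not cover nearest-neighbor or planar interactions. The upper bound covers both. It does not cover global terms such as the balance penalty in graph partitioning.

## 4 Conclusion

We have determined the worst-case loss that bounded errors and stale reads cause in fixed-temperature annealing of bounded finite-range lattice costs. A free-energy argument bounds the loss in finite time from the frequency of wrong decisions alone. A clockwork that stores the work done by adversarial errors attains the bound. On these problems, a constant fraction of the variables may be updated simultaneously for any fixed target accuracy, but in the worst case the loss falls only as the inverse $d$-th root of the logarithm of the inverse error rate.
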